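# MONTE CARLO ESTIMATION OF PARTITION FUNCTIONS OF MARKOV RANDOM FIELDS FROM VERY FEW SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the log partition function of a Markov random field, and hence a log partition function ratio, can be estimated from $K$ exact samples of *diluted* fields, in which each interaction is multiplied by a weight in $[0,1]$. For every homogeneous finite-range field on a square grid with $n$ sites and interactions bounded by $b$, one sample gives mean square error $O(b^2n)$. No mixing assumption is needed. Every method that samples along the usual geometric path needs order $n^{1/3}$ samples for this accuracy in the worst case, when $b\ge5\ln n$, the alphabet is unrestricted, and the single-site weights are unknown. For an arbitrary structure with $m$ interactions and $K\ge C\ln n$, we obtain mean square error $O(b^2\Phi\ln^3n/K^3+bm\ln n/K)$, where $\Phi$ is the least sum of squared cut sizes in a nested dissection. For $b=2\ln(2m)$, this is optimal up to logarithmic factors on every structure, over a black-box class of models that contains the Markov random fields.

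## 1. Introduction

Likelihood inference for *Markov random fields* (*MRFs*) requires ratios of *partition functions* (*PFs*). Potamianos [1] asked which distribution should be sampled in order to estimate such a ratio with the smallest *mean square error* (*MSE*). Working within the Jerrum–Sinclair scheme [2], he compared the estimators of [3] and [4] and recommended an MRF on the geometric path between the two given fields. He left open the best choice of a point on that path.

Sampling along this path, which we call *annealing*, is now well understood when the PF is wanted to a small relative error $\varepsilon$. Following [5]–[7], Guo et al. [8] give a non-adaptive algorithm with $O(q\varepsilon^{-2}\log h)$ samples, where $q$ bounds the log ratio and $h$ the mean energy. They also prove a matching black-box lower bound when $\log h\le q$. For a field with $n$ sites, this means at least order $n$ simulated images. Much less accuracy is often enough, since the data term of the log-likelihood fluctuates on the scale $\sqrt n$ even for independent pixels.

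We consider the question of [1] for small as well as large numbers $K$ of samples, and we allow the intermediate fields to weaken different interactions by different amounts. With $m$ interactions, each bounded by $b$, the results are as follows.

1. For a homogeneous finite-range MRF on a square grid, one sample gives MSE $O(b^2n)$, and $K$ samples give $O(b^2n/K^3+bn/K)$. Phase transitions are allowed (Theorem 1).
2. The minimax MSE of annealing is $\Theta(b^2n^2/K^3+bn/K)$. This holds for homogeneous nearest-neighbor MRFs with $b\ge5\ln n$, unrestricted alphabet, and unknown single-site weights (Theorem 3).
3. On a general structure, the error is governed by a nested dissection cost $\Phi$. For $K\ge C\ln n$ and $b=2\ln(2m)$, the minimax MSE is $\Phi/K^3+m/K$ up to logarithmic factors (Theorems 2 and 4). Here the worst case is taken over all models that factorize across disconnected parts, and not only over MRFs.
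4. On the $d$-dimensional lattice, a sampler with running time $O(n^a)$, $a>1$, gives a PF approximation scheme that is polynomially faster than annealing with the same sampler (Corollary 1).

The closest earlier algorithm is the divide-and-conquer particle method of Lindsten et al. [9], which merges sublattices by tempering the interactions between them. Its behavior as the number of particles grows is analyzed in [10]. Computing a free energy by doubling a homogeneous system appears in [11]. Our contribution is the choice of estimators and sample allocation, the bounds in terms of the size of the field, and the lower bounds. We use path sampling [12] and multilevel allocation [13]. The exponent $3$ is that of Novak's theorem on noiseless integration of monotone functions [14]. Sums of squared separator sizes are familiar from sparse Gaussian elimination [15]. The proof of Theorem 4 adapts the tangle matroid of [16] and an inclusion–exclusion construction in the style of [17].

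Section 2 fixes the model. Section 3 treats a single cut, and Section 4 combines cuts into algorithms. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Background and Notation

Let $\Lambda$ be a set of $n\ge2$ sites, each carrying a variable with finitely many values. Let $\mu$ be a product probability measure on the images $\mathbf h$, called the *reference law*. Let $\mathcal E$ be a family of $m\ge1$ distinct nonempty subsets of $\Lambda$, called *factors*. Each $e\in\mathcal E$ carries a function $U_e$ of the variables in $e$, with values in $[0,b]$, where $b\ge1$. For $t\in[0,1]^{\mathcal E}$, the *diluted field* is

$$\pi_t(\mathbf h)=\frac{\mu(\mathbf h)}{Z(t)}\exp\Big\{\sum_e t_eU_e(\mathbf h)\Big\},\qquad Z(t)=\mathbf E_\mu\exp\Big\{\sum_e t_eU_e\Big\}.\tag{1}$$

We wish to estimate $F=\ln Z(\mathbf 1)$. Every MRF with positive local weights has the form $\pi_{\mathbf 1}$ with $\mu$ uniform, and its log PF is $F$ plus a known constant. A log PF ratio is obtained by subtracting two estimates.

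For example, the ferromagnetic Ising model has $U_{\{u,v\}}=\kappa(1+h_uh_v)$ and $b=\max\{1,2\kappa\}$. Dilution replaces the coupling $\kappa$ by $t_e\kappa$, so the field remains ferromagnetic.

A *lattice field* has $\Lambda=\{1,\dots,N\}^d$ with $d\ge2$, and its factors are all translates, contained in $\Lambda$, of finitely many fixed shapes. It is *homogeneous* if the marginals of $\mu$ and the functions $U_e$ are translation invariant. Constants $c,C>0$ may depend on $d$ and the shapes, and are otherwise absolute. They never depend on the alphabet.

A *$K$-sample estimator* chooses at most $K$ vectors $t$, possibly randomly and adaptively, and receives a fresh exact sample from each $\pi_t$. Our algorithms know only $\mathcal E$ and $b$, and read only the values $U_e$. Besides the bound $b$, they use one property of $\mu$:

$$(U_e)_{e\in A}\text{ and }(U_e)_{e\in A'}\text{ are independent if no factor of }A\text{ meets a factor of }A'.\tag{2}$$

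Let $\mathcal D(\mathcal E,b)$ be the class of all finitely supported laws on $[0,b]^{\mathcal E}$ that satisfy (2). Definition (1) makes sense on this class, a sample now being the vector $(U_e)$. This is the black-box model of [7], [8] with the interaction structure added.

For $S\subseteq\Lambda$, put $F(S)=\ln\mathbf E_\mu\exp\{\sum_{e\subseteq S}U_e\}$. Suppose that $S$ is divided into parts $S_1,\dots,S_r$. Its *seam* $\Gamma(S)$ is the set of factors contained in $S$ but in no part. A single site has no parts, and its seam is its single-site factor, if there is one.

Give weight $1$ to the factors inside the parts, weight $\beta$ to the seam, and weight $0$ to the factors that join $S$ to its complement. The seam energy $X=\sum_{e\in\Gamma(S)}U_e$ then has a law $P_\beta$ with $P_\beta(x)\propto e^{\beta x}P_0(x)$. By (2),

$$\delta(S):=F(S)-\sum_iF(S_i)=\ln\mathbf E_{P_0}e^X.\tag{3}$$

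Also by (2), disjoint sets can be treated in the same sample, each with its own $\beta$, and their seam energies are independent.

## 3. Two Estimators for a Single Seam

Let $0\le X\le B$ and $f(\beta)=\ln\mathbf E_{P_0}e^{\beta X}$. Then $f'(\beta)$ and $f''(\beta)$ are the mean and variance of $X$ under $P_\beta$. Given a partition of $[0,1]$ into intervals $I$, independently draw $\beta_I$ uniformly from $I$ and $X_I$ from $P_{\beta_I}$. Set

$$\hat\delta=\sum_I|I|\,X_I.\tag{4}$$

The *one-round estimator* uses $k$ equal intervals. The *two-round estimator* chooses the partition as follows.

- Draw $X_i$ from $P_{i/k}$ for $i=0,\dots,k$. Put $M_i=\max_{j\le i}X_j$, $M_{-1}=0$, and $M_{k+1}=B$.
- For $i=1,\dots,k$, put $Y_i=M_{i+1}-M_{i-2}$, and divide $[(i-1)/k,i/k]$ into $k_i=1+\lfloor kY_i/B\rfloor$ equal intervals.

Since $\sum_iY_i\le3B$, the two rounds use at most $2k$ and $4k$ samples.

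**Lemma 1:** *Both estimators are unbiased for $f(1)$. Their variances are at most*

$$\frac{B^2}{4k^\gamma}+\frac{2B}{k},\tag{5}$$

*where $\gamma=2$ for one round and $\gamma=3$ for two rounds.*

**Proof:** Fix the partition, and let $\Delta_I$ be the increase of $f'$ on $I$, so that $\sum_I\Delta_I\le B$. The mean of (4) is $\int_0^1f'=f(1)$. Conditioning on $\beta_I$ gives $\operatorname{Var}X_I\le\Delta_I^2/4+\Delta_I/|I|$. Since $|I|\le1/k$,

$$\operatorname{Var}\hat\delta\le\frac14\sum_I|I|^2\Delta_I^2+\frac Bk.\tag{6}$$

This proves the one-round bound.

For $\beta<\beta'$ and $x>0$, the exponential Markov inequality and the convexity of $f$ give

$$P_\beta[X\ge f'(\beta')+x]\le e^{-(\beta'-\beta)x},\qquad P_{\beta'}[X\le f'(\beta)-x]\le e^{-(\beta'-\beta)x}.$$

Let $\Delta_i=f'(i/k)-f'((i-1)/k)$. Then $\Delta_i\le Y_i+\zeta_i$, where

$$\zeta_i=\big(f'(i/k)-M_{i+1}\big)_++\big(M_{i-2}-f'((i-1)/k)\big)_+.$$

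The first term exceeds $x$ with probability at most $e^{-x/k}$. The second does so with probability at most $\min\{1,\sum_{r\ge1}e^{-rx/k}\}\le2e^{-x/k}$. Hence $\mathbf E\zeta_i\le3k$.

Since $\Delta_i/k_i\le B/k+\zeta_i$,

$$\mathbf E\sum_I|I|^2\Delta_I^2\le\mathbf E\sum_i\frac{\Delta_i^2}{k^2k_i^2}\le\frac1{k^2}\sum_i\Delta_i\Big(\frac Bk+3k\Big)\le\frac{B^2}{k^3}+\frac{3B}k.$$

The estimator is unbiased given the first round, so averaging (6) proves (5). □

## 4. Dissection Algorithms

Consider a lattice field, and let $J=\lceil\log_2N\rceil$. For $j=0,\dots,J$, cut $\Lambda$ after every multiple of $2^j$ in each coordinate. Call the resulting boxes the *cells of level $j$*. The parts of a cell are the cells of level $j-1$ that it contains. By (3),

$$F=\sum_{j=0}^J\ \sum_{S\text{ of level }j}\delta(S).\tag{7}$$

Level $j$ has at most $n_j=2^{d(J-j)}$ cells, of at most $2^d$ shapes. Their seam energies are at most $B_j=Cb2^{j(d-1)}$.

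In a homogeneous field, cells of the same level and shape have the same $\delta(S)$. Moreover, one image can hold many independent copies of a small cell. This suggests the following algorithm, with an integer parameter $k\ge1$.

**Dissection Algorithm 1 (homogeneous lattice fields).**

- *Put $w_j=2^{-j/2}+2^{-(J-j)/2}$ and $k_j=\lceil kw_jn_j\rceil$.*
- *For each level $j$ and each cell shape, estimate $\delta$ by Lemma 1 with parameter $k_j$.*
- *Obtain the required samples by placing disjoint copies of the cells in $\Lambda$. Give weight $0$ to every factor that is not inside a copy.*
- *Substitute the estimates in (7).*

**Theorem 1:** *For every homogeneous lattice field, the following hold.*

*(a) There is a one-sample estimator with*

$$\mathbf E(\hat F-F)^2\le Cb^2N^{2d-2}.\tag{8}$$

*It is a fixed linear combination of the sampled values $U_e$. Neither its coefficients nor the law of the weights $t$ depends on $\mu$ or on the functions $U_e$.*

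*(b) For $K\ge C$, there is an unbiased $K$-sample estimator with*

$$\operatorname{Var}\hat F\le C\Big(\frac{b^2N^{2d-2}}{K^\gamma}+\frac{bN^d}K\Big),\tag{9}$$

*where $\gamma=2$ for one round and $\gamma=3$ for two rounds.*

**Proof:** We first count the samples. We have $\sum_jw_j<7$ and $w_jn_j\ge1$, so $k\le k_j\le2kw_jn_j$. Enclose each copy of level $j<J$ in a cube of side $2^j$. The total volume of these cubes is at most

$$6\cdot2^d\sum_jk_j2^{jd}\le Ck2^{dJ}.$$

Cubes whose sides are powers of two, placed in decreasing order of size, fill successive cubes of side $2^{J-1}<N$ without gaps. They therefore fit in $O(k)$ copies of $\Lambda$. Level $J$ needs $O(k)$ further samples. Packing each round separately, we use at most $C_0k$ samples.

The estimates for different levels and shapes are independent and unbiased. By (5),

$$\operatorname{Var}\hat F\le C\sum_jn_j^2\Big(\frac{B_j^2}{k_j^\gamma}+\frac{B_j}{k_j}\Big)\le C\sum_j\Big(\frac{B_j^2}{k^\gamma w_j^2}+\frac{n_jB_j}{kw_j}\Big).$$

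Use $w_j^{-2}\le2^{J-j}$ in the first term and $w_j^{-1}\le2^{j/2}$ in the second. This gives

$$\operatorname{Var}\hat F\le\frac{Cb^22^J}{k^\gamma}\sum_j2^{j(2d-3)}+\frac{Cb2^{dJ}}k\sum_j2^{-j/2}.$$

Both sums are geometric, because $d\ge2$. Taking $k=\lfloor K/C_0\rfloor$ proves (b).

For (a), fix an integer $r$ with $r^d\ge C_0$. If $N<2r$, output $0$. Otherwise $\Lambda$ contains $r^d$ disjoint cubes of side $N_0=\lfloor N/r\rfloor$. Let $F_0$ be the value of $F$ for one such cube. Only $O(N^{d-1})$ factors lie inside none of the cubes, so

$$0\le F-r^dF_0\le CbN^{d-1}.$$

A single sample on $\Lambda$ holds all the samples needed by the one-round algorithm for side $N_0$ and $k=1$. Output $r^d\hat F_0$. Its squared bias and its variance are both $O(b^2N^{2d-2})$. □

For $d=2$ and fixed $b$, the MSE is thus $O(n/K)$ for every $K\ge1$.

Homogeneity is lost when the field is conditioned on noisy observations, so we next treat arbitrary fields. A *dissection* is a binary tree of subsets with root $\Lambda$ and single sites as leaves, in which each internal node $S$ is divided into two parts of size at least $|S|/3$. It has at most $D=\lfloor1+\log_{3/2}n\rfloor$ levels, and its seams partition $\mathcal E$. Define

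$$\Phi=\min_{\text{dissections}}\ \sum_S|\Gamma(S)|^2.\tag{10}$$

**Dissection Algorithm 2 (arbitrary fields).**

- *Take a dissection that attains (10), and put $k=\lfloor K/(6D)\rfloor$.*
- *Estimate every $\delta(S)$ by the two-round estimator with parameter $k$. Treat all nodes of the same depth in the same samples.*
- *Add the estimates.*

**Theorem 2:** *Let $K\ge6D$. For every model in $\mathcal D(\mathcal E,b)$, and in particular for every MRF (1), Algorithm 2 uses at most $K$ samples, is unbiased, and satisfies*

$$\operatorname{Var}\hat F\le C\Big(\frac{b^2\Phi\ln^3n}{K^3}+\frac{bm\ln n}K\Big).\tag{11}$$

**Proof:** Nodes of equal depth are disjoint, so each depth needs at most $6k$ samples. The choices made at a node depend only on its own observations and random numbers. The estimates are therefore independent. The sum of the $\delta(S)$ telescopes to $F$. Adding (5) over the nodes, with $B=b|\Gamma(S)|$, gives $b^2\Phi/(4k^3)+2bm/k$. □

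Any other dissection may be used, with its own sum in place of $\Phi$.

When a small relative error is wanted, the number of samples is of the same order as for annealing, but most of them involve only small cells. This saves time whenever sampling takes superlinear time.

**Corollary 1:** *Fix $b$ and $a\ge1$, and consider a lattice field, not necessarily homogeneous. Suppose that every dilution of its restriction to a box of $v$ sites can be sampled in time $O(v^a)$. Then $Z(\mathbf 1)$ can be estimated within relative error $\varepsilon\in(0,1)$, with probability at least $3/4$, in time*

$$O\big(\varepsilon^{-2}(n^2+n^{a+1-1/d})\big),$$

*with an extra factor $\ln^2n$ when $a=1+1/d$.*

**Proof:** Put $\alpha=da-d-1$, and now take $w_j\propto2^{j\alpha/2}$ with $\sum_jw_j=1$. Apply the one-round estimator separately to every cell of level $j$, with $k_j=\lceil C_1n2^{-j}/(\varepsilon^2w_j)\rceil$.

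For a large enough $C_1$, depending on $b$, we have $k_j\ge B_j$. The variance at level $j$ is then at most $3n_jB_j/k_j\le\varepsilon^2w_j/16$. Chebyshev's inequality gives $|\hat F-F|\le\varepsilon/2$ with probability at least $3/4$. The time is of order

$$\sum_jn_jk_j2^{jda}=O\Big(\frac{n^2}{\varepsilon^2}\Big(\sum_j2^{j\alpha/2}\Big)^2\Big).\qquad\square$$

Annealing with order $n/\varepsilon^2$ calls to the same sampler has the bound $O(n^{a+1}/\varepsilon^2)$.

## 5. Lower Bounds and Comparison

An estimator that knows the whole model and has unlimited time needs no samples. As in [7], [8], part of the model must therefore be unknown. In Lemma 2 and Theorem 3, only the reference law is unknown. The estimator knows all functions $U_e$ and sees the whole of each sampled image.

**Lemma 2:** *For every $\mathcal E$, $b$ and $K$, there are two MRFs, differing only in $\mu$, such that every $K$-sample estimator has MSE at least $cbm/K$ on one of them. If $\mathcal E$ consists of all single sites of a lattice, both MRFs are homogeneous.*

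**Proof:** For each $e$, store $\lfloor b\rfloor$ independent bits with log-odds $\theta$ at one site of $e$, and let $U_e$ be their sum. There are $q=\lfloor b\rfloor m$ bits in all. Take $\theta=0$ or $\theta=\eta:=(qK)^{-1/2}$.

Under $\pi_t$, the bits are independent with log-odds $\theta+t_e$. The Kullback–Leibler divergence between the two models is thus at most $q\eta^2/8$ per sample. By the chain rule and Pinsker's inequality, the two runs are within total variation distance $1/4$.

On the other hand, $F=q\ln[(1+e^{\theta+1})/(1+e^\theta)]$ has derivative at least $q/7$ for $\theta\in[0,1]$. For one of the two models, the error is therefore at least $q\eta/14$ with probability at least $3/8$. □

The terms of order $K^{-3}$ come from the following observation.

**Lemma 3:** *Let models be indexed by signs $\xi_i=\pm1$, and suppose that the target is within $1$ of $F_*+\sum_ia_i\xi_i$, where $F_*$ and the $a_i$ are constants. Suppose that the samples requested by an estimator can be simulated by a procedure that reads signs one at a time, in such a way that:*

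*(i) for every $\xi$, the simulated and true runs are within total variation distance $1/100$;*

*(ii) with probability at least $1/2$, the unread signs satisfy $\sum a_i^2\ge\sigma^2$, for a fixed $\sigma\ge4$.*

*Then the estimator has MSE at least $\sigma^2/500$ for some $\xi$.*

**Proof:** Choose $\xi$ uniformly. Given the simulated run, the unread signs are independent and uniform. Their contribution $G$ to the target is symmetric, and $\mathbf EG^4\le3(\mathbf EG^2)^2$.

On the event in (ii), the Paley–Zygmund inequality shows that each of $G\ge\sigma/2$ and $G\le-\sigma/2$ has conditional probability at least $3/32$. Whatever the output, one of these two events forces an error of at least $\sigma/2-1\ge\sigma/4$. In the true run, such an error has probability at least $3/64-1/100$. □

Consider now two homogeneous MRFs on the $N\times N$ grid, with single-site and nearest-neighbor factors and a common reference law. Let $U^{(0)},U^{(1)}$ be their total energies and $F^{(0)},F^{(1)}$ their values of $F$. An *annealing estimator* may sample only from the laws proportional to

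$$\mu\,\exp\{(1-\beta)U^{(0)}+\beta U^{(1)}\},\qquad\beta\in[0,1].$$

It may choose the values $\beta$ adaptively and process the images in any way. Both practical algorithms of [1], run with exact samples, are of this kind.

**Theorem 3:** *Let $n=N^2\ge4$ and $b\ge5\ln n$. Over all such pairs, with arbitrary finite alphabet and unknown reference law, the minimax MSE of $K$-sample annealing estimators of $F^{(1)}-F^{(0)}$ is*

$$\Theta\Big(\frac{b^2n^2}{K^3}+\frac{bn}K\Big).\tag{12}$$

**Proof:** For the upper bound, apply Lemma 1 to $X=U^{(1)}-U^{(0)}+3bn\in[0,6bn]$ and subtract $3bn$. If $K<6$, output $0$.

The lower bound $cbn/K$ follows from Lemma 2, with $U^{(0)}=0$ and only single-site terms in $U^{(1)}$. Put $k=36K$ and $a=bn/k^2$. If $a<8$, this already proves (12), so assume that $a\ge8$.

Take the alphabet $\{0,\dots,k\}$. Both fields have the pair terms $b\,\mathbf 1[h_u=h_v]$, and the second also has the site terms $bh_v/k$. Define the single-site reference law by

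$$\frac{\mu(j)}{\mu(j-1)}=e^{-b\beta_j/k},\qquad\beta_j=\frac{j-1/2+\xi_j/4}k,\qquad j=1,\dots,k.$$

At parameter $\beta$, the weights $r_j$ of the constant images satisfy

$$r_j/r_{j-1}=\exp\{ak(\beta-\beta_j)\}.\tag{13}$$

Nonconstant images are negligible. If the disagreeing pairs form a set $R\ne\emptyset$, there are at most $(k+1)^{|R|+1}\le(k+1)^{2|R|}$ possible images, each of weight at most $e^{-b|R|}\max_jr_j$. Since $(k+1)^2\le bn/4$, their total weight relative to $\max_jr_j$ is at most

$$(1+(k+1)^2e^{-b})^{2n}-1\le bn^2e^{-b}.$$

Also $K\le\sqrt{bn}/100$. Omitting nonconstant images thus changes the run by at most $b^{3/2}n^{5/2}e^{-b}/100\le1/100$ in total variation.

The ratios (13) are at most $e^{-2}$ at $\beta=0$ and at least $e^2$ at $\beta=1$. Hence the two PFs are dominated by the constant images $0$ and $k$, respectively. Since $r_0$ does not depend on $\beta$, the target is within $1$ of a constant minus $(a/4)\sum_j\xi_j$.

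It remains to sample $j$ with probability proportional to $r_j$ while reading few signs. The mode $j_0=\#\{j:\beta_j\le\beta\}$ is determined by one sign. Consecutive $\beta_j$ differ by at least $1/(2k)$, so $r_j/r_{j_0}\le2^{1-|j-j_0|}$.

Propose $i\in\mathbb Z$ with probability $2^{-|i|}/3$. If $j=j_0+i$ is in range, accept it with probability $2^{|i|-1}r_j/r_{j_0}$, and repeat until acceptance. Each trial succeeds with probability at least $1/6$ and reads at most $4/3$ signs on average. One sample therefore reads at most $9$ signs on average.

With probability at least $1/2$, the whole run reads at most $18K=k/2$ signs. Lemma 3 applies with $\sigma^2=(k/2)(a/4)^2=b^2n^2/(32k^3)$. □

On this class, Theorem 1 attains MSE $O(b^2n)$ with one sample for each field. Annealing needs $\Theta(n^{1/3})$ samples to do so.

We finally show that $\Phi$ is the right parameter for every interaction structure, even when arbitrary adaptive dilutions are allowed.

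**Theorem 4:** *For every $\mathcal E$, every $b\ge2\ln(2m)$ and every $K\ge1$, each $K$-sample estimator satisfies, on some model in $\mathcal D(\mathcal E,b)$,*

$$\mathbf E(\hat F-F)^2\ge c\Big(\frac{\Phi}{K^3\ln n}+\frac{bm}K\Big).\tag{14}$$

The proof hides signs along the range of a statistic $x(A)$ of sets of factors. To respect (2), this statistic must depend on only one connected piece of $A$. To keep each sample from revealing many signs, it must be concentrated under every product law. The next lemma provides both properties.

For $S\subseteq\Lambda$, let $\mathcal E_S$ be the set of factors inside $S$. For $Q\subseteq S$, let $\partial Q$ be the set of those that meet both $Q$ and $S\setminus Q$.

**Lemma 4:** *Let $|S|\ge2$, let $w\ge1$ be an integer, and suppose that $|\partial Q|\ge2w$ whenever $|S|/3\le|Q|\le2|S|/3$. Then there is a function $x$ from subsets of $\mathcal E_S$ to $\{0,\dots,w\}$ such that:*

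*(a) $x(\emptyset)=0$, $x(\mathcal E_S)=w$, and adding one factor increases $x$ by $0$ or $1$;*

*(b) if no factor of $A_1$ meets a factor of $A_2$, then one of $x(A_1),x(A_2)$ is $0$ and the other is $x(A_1\cup A_2)$;*

*(c) if the factors belong to $A$ independently, with any probabilities, then $\operatorname{Var}x(A)\le w$, and each tail of $x(A)$ at distance $z$ from its mean has probability at most $e^{-3z^2/(8w)}$.*

**Proof:** Call $Q$ *small* if $|Q|<|S|/3$, and *big* if its complement in $S$ is small. Every set with $|\partial Q|<2w$ is small or big. For $M\subseteq\mathcal E_S$, define

$$\psi(Q,M)=\sum_{e\in\mathcal E_S}\big(\mathbf 1[e\in M\text{ or }e\cap Q\ne\emptyset]-\mathbf 1[e\subseteq Q]\big),$$

$$\rho(M)=\min\Big\{w,\ \min_{Q\text{ small}}\psi(Q,M)\Big\},\qquad x(A)=w-\rho(\mathcal E_S\setminus A).$$

Note that $\psi(Q,M)\ge|\partial Q|$. With $T=S\setminus Q$, the number $\psi(Q,\mathcal E_S\setminus A)$ counts the factors that meet $T$, except those that belong to $A$ and lie inside $T$. Denote the set of counted factors by $R(T,A)$.

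(a) Clearly $\rho(\emptyset)=0$, and adding a factor increases $\rho$ by $0$ or $1$. If $x(\emptyset)>0$, some big set meets fewer than $w$ factors. A subset $Q$ of it of size $\lceil|S|/3\rceil$ then has $|\partial Q|<w$, contrary to the hypothesis.

(b) Partition $S$ into $V_1,V_2$ so that the factors of $A_i$ lie inside $V_i$, with the indices chosen so that $|V_2|\le|V_1|$. We show that $x(A_1\cup A_2)=x(A_1)$. The same statement with $A_1$ replaced by $\emptyset$ then gives $x(A_2)=0$.

By monotonicity, we may assume that $x(A_1\cup A_2)>0$. Choose a big $T$ that minimizes the size of $R=R(T,A_1\cup A_2)$, so that $|R|<w$. Put $T_i=T\cap V_i$. A factor that meets $T_i$ and is not in $R$ belongs to $A_i$ and lies inside $T_i$. Hence

$$\partial T_i\subseteq R(T_i,A_i)\subseteq R,$$

and each $T_i$ is small or big. The set $T_2$ is not big, so it is small. Then $|T_1|>|S|/3$, so $T_1$ is big. Therefore $x(A_1)\ge w-|R|=x(A_1\cup A_2)$, and monotonicity gives equality.

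(c) Each summand of $\psi$ is a disjunction minus a conjunction of membership indicators, so $\psi$ is submodular in the pair $(Q,M)$. Suppose that $\rho(M_1),\rho(M_2)<w$, with minimizers $Q_1,Q_2$. Their union has fewer than $2w$ boundary factors and is not big, so it is small. Their intersection is also small. Consequently,

$$\rho(M_1)+\rho(M_2)\ge\rho(M_1\cup M_2)+\rho(M_1\cap M_2).$$

If one of $\rho(M_1),\rho(M_2)$ equals $w$, this inequality follows from monotonicity.

Thus $\rho$ is submodular, which implies $\sum_e[\rho(M)-\rho(M\setminus\{e\})]\le\rho(M)$. Each summand lies in $[0,1]$, so $\rho$ is a *self-bounding* function. For such a function of independent variables, $\operatorname{Var}\rho\le\mathbf E\rho$, and each tail at distance $z$ has probability at most $\exp\{-z^2/(2\mathbf E\rho+2z/3)\}$ [18, Corollary 3.7 and Theorem 6.12]. Here $\mathbf E\rho\le w$, and only $z\le w$ matters. □

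**Proof of Theorem 4:** Lemma 2 gives the second term of (14), so it suffices to obtain the first.

*Choice of regions.* Build a dissection by always taking an admissible division with the smallest seam. Write $s=|\Gamma(S)|$. At some depth the nodes, which are disjoint, satisfy $\sum s^2\ge\Phi/D$. Call a node at this depth *large* if $s\ge10^4K^2\ln(2m)$.

The other nodes contribute at most $10^4K^2bm$ to the sum. If their contribution is at least $\Phi/(2D)$, Lemma 2 already gives (14). We may therefore assume that

$$\sum_{S\text{ large}}s^2\ge\frac\Phi{2D}.\tag{15}$$

In particular $K\le m$. We construct independent models inside the large nodes and set all other $U_e$ to $0$.

*The model in one region.* Fix a large node $S$. By the minimality of its seam, Lemma 4 applies with $w=\lfloor s/2\rfloor$. Put

$$k=6K,\qquad\ell=\frac wk,\qquad\lambda=\frac1{8k},\qquad a=\lambda\ell=\frac{\ell^2}{8w}\ge11\ln(2m),\qquad p=\frac1{4m}.$$

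For $\xi\in\{-1,0,1\}^k$, let $g$ be the continuous function on $[0,w]$ with $g(0)=0$ and slope $\lambda\xi_i$ on $((i-1)\ell,i\ell)$. Put $\varphi(A)=p^{|A|}e^{g(x(A))}$. Define a random subset $W$ of $\mathcal E_S$ by

$$\Pr[W=A']=\sum_{A\supseteq A'}(-1)^{|A\setminus A'|}\varphi(A).\tag{16}$$

We have $\varphi(A)\le(2p)^{|A\setminus A'|}\varphi(A')$ and $(1+2p)^m<2$. The term $A=A'$ thus dominates the others, and (16) is positive. Möbius inversion gives $\Pr[W\supseteq A]=\varphi(A)$, so the total mass is $\varphi(\emptyset)=1$.

By Lemma 4(b), $\varphi(A_1\cup A_2)=\varphi(A_1)\varphi(A_2)$ whenever $A_1$ and $A_2$ share no site. Hence the variables $U_e=b\,\mathbf 1[e\in W]$ satisfy (2). The hard models are those with all $\xi_i=\pm1$.

*One sample depends on few signs.* Fix $t$ and put $y_e=e^{bt_e}$. Let $\mathbf E^\pm$ denote expectation over a set $A\subseteq\mathcal E_S$ that contains each $e$ independently with odds $p(y_e\pm1)$. Put $L^\pm=\prod_{e\in\mathcal E_S}(1+p(y_e\pm1))$. Expanding $\prod_{e\in W}(1+(y_e-1))$ shows that the PF of this region is

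$$Z_S(t)=L^-\,\mathbf E^-e^{g(x(A))}.\tag{17}$$

We have $L^+\le2L^-$. The two inclusion probabilities of each factor differ by at most $2p$, so the two means of $x(A)$ differ by at most $1/2$.

Put $\bar x=\mathbf E^+x(A)$, which does not depend on $\xi$. By Lemma 4(c), $\mathbf E^-|x(A)-\bar x|\le\sqrt w+1/2\le\ell$. Jensen's inequality now gives

$$e^{-g(\bar x)}Z_S(t)\ge L^-e^{-a}.\tag{18}$$

At most three of the $k$ open intervals meet $[\bar x-\ell,\bar x+\ell]$. Let $\xi'$ agree with $\xi$ on these intervals and vanish on the others. On this window, $g-g(\bar x)$ is the same function for $\xi$ and $\xi'$. For each of the two vectors, consider the unnormalized law of a sample,

$$\nu(A')=e^{-g(\bar x)}\Pr[W=A']\prod_{e\in A'}y_e.$$

By (16) and the identity $\sum_{A'\subseteq A}\prod_{e\in A'}y_e=\prod_{e\in A}(1+y_e)$,

$$\|\nu_\xi-\nu_{\xi'}\|_1\le L^+\,\mathbf E^+\big[e^{\lambda|x(A)-\bar x|};\ |x(A)-\bar x|>\ell\big]\le L^+(w+1)e^{-2a}.$$

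In the last step we summed over the at most $w+1$ values of $x$, using Lemma 4(c) and $\lambda z\le z^2/(8w)$ for $z\ge\ell$. Dividing by (18), we find that the normalized laws are within total variation distance $2(w+1)e^{-a}$.

Simulate each sample by using $\xi'$ in every region. Since $\sum_S(w+1)\le m$, this changes the run by at most $2Km(2m)^{-11}\le1/100$. In each region, at least $k-3K=3K$ signs remain unread.

*The target.* At $t=\mathbf 1$, a factor is absent under $\mathbf E^-$ with probability $1/(1+p(e^b-1))\le1/m$. Also $|g(x(A))-g(w)|\le\lambda|\mathcal E_S\setminus A|$. By (17),

$$\big|\ln Z_S(\mathbf 1)-\ln L^--g(w)\big|\le(e^\lambda-1)\,|\mathcal E_S|/m.$$

These errors add up to less than $1$, and $g(w)=a\sum_i\xi_i$. Lemma 3 therefore applies with

$$\sigma^2=3K\sum_{S\text{ large}}a_S^2\ge\frac c{K^3}\sum_{S\text{ large}}s^2,$$

where $a_S$ is the value of $a$ in region $S$. Together with (15), this proves (14). □

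For $b=2\ln(2m)$, Theorems 2 and 4 determine the number of samples needed for root mean square error $\sqrt n$ over $\mathcal D(\mathcal E,b)$, up to logarithmic factors:

| Interaction graph | $\Phi$ | Samples |
|---|---|---|
| Planar, bounded degree | $O(n\ln n)$ | polylogarithmic |
| Nearest-neighbor cube, $d\ge3$ | $\Theta(n^{2-2/d})$ | $n^{(d-2)/(3d)}$ |
| Bounded-degree expander | $\Theta(n^2)$ | $n^{1/3}$ |

In the first row, the planar separator theorem [19] gives $|\Gamma(S)|=O(\sqrt{|S|})$, so each depth contributes $O(n)$. In the second, the upper bound follows by repeatedly halving a longest side. In the third, it follows from $\Phi\le m^2$. The lower bounds on $\Phi$ in the last two rows come from the size of the root seam.

## 6. Conclusions and Future Work

When few samples are available, the spatial arrangement of the intermediate fields matters more than any choice of points on the geometric path. Given exact samples of diluted fields, one simulated image determines the log PF of a homogeneous two-dimensional MRF with root mean square error $O(b\sqrt n)$. For general structures with $b=2\ln(2m)$ and $K\ge6D$, the nested dissection cost determines the black-box minimax error up to logarithmic factors.

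Three questions remain. The hard models of Theorem 4 satisfy (2) but are not shown to be MRFs, so an estimator that uses more of the MRF structure might improve on the term $\Phi/K^3$. Both lower bounds of order $K^{-3}$ require interactions of at least logarithmic size, and we do not know whether they hold for fixed $b$. Finally, we have assumed exact independent samples, and have not analyzed the use of a single correlated Markov chain run.
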